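\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[a4paper,margin=28mm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf Finding sparse solutions of well-conditioned polynomial systems: an exact computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies when the restricted isometry property alone makes a system of polynomial equations tractable. For linear equations, any constant restricted condition number allows stable recovery of $k$-sparse solutions in polynomial time, provided that it holds at a large enough multiple of $k$. We show that every degree $d\geq 2$ has instead a finite critical condition number $\kappa_d$, given by an extremal problem on polynomial curves. Below $\kappa_d$, a greedy first-order algorithm recovers every sparse solution in the unit ball, with or without noise, and needs neither an initial guess nor a bound on the linearization error. Above $\kappa_d$, assuming that planted cliques are hard to find, no polynomial-time algorithm improves on the zero estimate by a constant factor, even when the noise is polynomially small. For quadratic equations, $\kappa_2=5$, which corresponds to the isometry constant $12/13$. For large degrees, $\kappa_d-1\sim \pi^2\omega^2/(8\log^2 d)$, where $\omega\tanh\omega=1$.
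\end{abstract}

\section{Introduction}

An underdetermined system of equations raises two questions about a sparse solution: whether the equations determine it in a stable way, and whether it can be computed. For linear equations, one hypothesis answers both. A matrix that preserves the distances between sparse vectors up to constant factors, i.e., that has the restricted isometry property (RIP), allows stable recovery by basis pursuit \cite{CRT06}. The distortion need not be small. An isometry constant $\delta<\sqrt{1-1/t}$ at order $tk$, with $t\geq 4/3$, is enough to recover $k$-sparse vectors \cite{CaiZhang14}, so that any $\delta<1$ is compensated by a larger order. The same holds for iterative hard thresholding (IHT) \cite{Jain14}.

Here, we consider the equations
\begin{equation}\label{eq:model}
	\g y = F(\g x_0)+\g e,\qquad \|\g x_0\|_0\leq k,\quad \|\g x_0\|\leq\rho,\quad \|\g e\|\leq\varepsilon,
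\end{equation}
where the components of $F:\R^n\to\R^N$ are known polynomials of degree at most $d$, $\|\cdot\|_0$ counts the nonzero entries and $\|\cdot\|$ is the Euclidean norm. Convex relaxations of this problem were introduced in \cite{OhlssonQBP,OhlssonNLBP}. Lauer and Ohlsson \cite{LauerOhlsson} treated the monomials as group-sparse unknowns of a linear system and stated recovery conditions in terms of its mutual coherence. They noted that these conditions are very pessimistic, and they left open both the analysis of their greedy method and the benefit of nonnegativity constraints.

The direct counterpart of the linear hypothesis is that $F$ itself preserves the distances between sparse vectors up to constant factors. Such bounds give stable recovery by a decoder with unlimited computing power \cite{Keriven18}, and Blumensath \cite{Blumensath13} took them as the motivation for nonlinear compressed sensing. However, the known guarantees for efficient methods ask for more. The analysis of IHT in \cite{Blumensath13} needs Jacobians with restricted condition number below $\sqrt{3/2}$ and a small linearization error, while \cite{SunTang17} considers maps that are close to linear. The greedy method of \cite{Ehler14} accepts any condition number, but needs geometrically decaying entries and global solutions of nonconvex subproblems. The methods of \cite{Beck13} reach points that satisfy necessary optimality conditions. More recent work assumes that a gradient approximates the error vector, and checks this for particular random models \cite{Chen25,ChenMaleki26}. Sharp isometry thresholds are known for given methods, such as basis pursuit \cite{CaiZhang14} and local search in rank-one matrix recovery \cite{Zhang19}. For linear least squares, conditional lower bounds relate the sparsity of the output to the condition number \cite{Lin26}.

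The present paper determines, for every degree, which condition numbers are sufficient on their own. The answer is a threshold $\kappa_d$, defined in Sect.~\ref{sec:threshold} as the least distortion of a polynomial curve whose tangent at the center is orthogonal to a chord. When the solution ranges over the ball on which $F$ is well-conditioned,
$$
	\kappa_2=5,\qquad \kappa_d = 1+\frac{1.775\ldots+o(1)}{\log^2 d}\quad (d\to\infty).
$$
Stable recovery takes polynomial time below $\kappa_d$ and is as hard as finding a planted clique above it. Thus, the linear theory extends to each fixed degree, but, if planted cliques are hard to find, no positive isometry constant works for all degrees.

The algorithm is developed in Sect.~\ref{sec:greedy}. The least-squares cost can have spurious local minima well below the threshold. The algorithm avoids them by keeping its iterates in the ball with diameter $[\g 0,\g x_0]$, although $\g x_0$ is unknown. For this, it uses Haugazeau's projection step \cite{Haugazeau68,Bauschke01}, which was designed for another purpose, namely strong convergence in Hilbert spaces. Section~\ref{sec:random} shows that the same algorithm recovers bounded solutions of Gaussian systems of any fixed degree from $O(k\log(en/k))$ equations.

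The lower bound is proved in Sect.~\ref{sec:hard}, by hiding an extremal curve along the indicator vector of a planted clique. The use of a clique as a sparse rank-one spike comes from \cite{Berthet13,Koiran14}. The additional step here is to build from the graph a whole polynomial map that bends along this unknown direction. Turning any bad example for one algorithm into a lower bound for all algorithms is in the spirit of \cite{Raghavendra08}.

\section{Conditioning of polynomial systems}
\label{sec:threshold}

This section defines the threshold, states the main result and evaluates the threshold.

We write $B$ for the closed unit ball of $\R^n$ and $B_U$ for the set of its points supported in $U\subseteq\{1,\dots,n\}$. The vector $\g x_U$ is obtained from $\g x$ by zeroing the entries outside $U$, and $H_\ell(\g x)$ by zeroing all but $\ell$ entries of largest magnitude (none if $\ell\geq n$). The Jacobian of $F$ is $\g J(\g x)$. We will repeatedly use Kellogg's inequality \cite{Kellogg28}: a real polynomial $P$ of degree at most $q$ satisfies
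\begin{equation}\label{eq:kellogg}
	|P(\g x)-P(\g z)|\leq q^2\,\Big(\max_{B_U}|P|\Big)\,\|\g x-\g z\|,\qquad \g x,\g z\in B_U .
\end{equation}
It extends to vector-valued polynomials by taking inner products with unit vectors.

\subsection{The threshold}

\begin{definition}\label{def:cond}
The map $F$ is {\em $(m,\kappa)$-conditioned} if, for all $U$ with $|U|\leq m$,
$$
	\|\g x-\g z\|\leq \|F(\g x)-F(\g z)\|\leq \kappa\|\g x-\g z\|,\qquad \g x,\g z\in B_U .
$$
\end{definition}
Up to a scaling of $F$, this is the RIP of order $m$, with squared distances preserved within factors $1\pm\delta$ for $\delta=(\kappa^2-1)/(\kappa^2+1)$. A bounded domain is needed, since a polynomial that is Lipschitz on a whole subspace is affine on it. The unit radius is a normalization, and $\rho\in(0,1]$ in~\eqref{eq:model} is the size of the solution relative to this domain. By differentiation, for $\g x\in B_U$, the submatrix of $\g J(\g x)$ with columns in $U$ has its singular values in $[1,\kappa]$. If $m\geq 2k$ and $\varepsilon=0$, then $\g x_0$ is the unique sparsest solution in $B$.

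The threshold involves only the case of one variable. Let $\Gamma_d(\kappa)$ be the set of polynomial curves $\gamma:\R\to\R^d$ of degree at most $d$ such that $\gamma(0)=\g 0$ and
$$
	|s-t|\leq\|\gamma(s)-\gamma(t)\|\leq\kappa|s-t|,\qquad s,t\in[-1,1].
$$
This set is compact. A curve of this kind with values in any Euclidean space spans at most $d$ dimensions, so we also regard it as an element of $\Gamma_d(\kappa)$.

\begin{definition}\label{def:threshold}
For $d\geq2$ and $\rho\in(0,1]$, the {\em critical condition number} is
$$
	\kappa_d(\rho)=\inf\left\{\kappa\geq 1:\ \exists\gamma\in\Gamma_d(\kappa),\ \gamma'(0)^T\gamma(\rho)=0\right\},
$$
and $\kappa_d=\kappa_d(1)$.
\end{definition}
The equality in this definition can be replaced by $\gamma'(0)^T\gamma(\rho)\leq0$. Indeed, $\gamma'(0)^T\gamma(t)$ is positive for small $t>0$. If it is nonpositive at $\rho$, it vanishes at some $a\rho$ with $a\in(0,1]$, and the curve $t\mapsto\gamma(at)/a$ belongs to $\Gamma_d(\kappa)$ and satisfies the equality.

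The lower bound relies on the following special case of the planted clique conjecture; see \cite{Jerrum92,Alon98,Berthet13}. The usual conjecture covers all clique sizes up to $n^{1/2-o(1)}$.

\begin{assumption}\label{ass:pc}
Let $k=\lceil n^{1/5}\rceil^2$ and let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$. Join all pairs in $S$, and join every other pair independently with probability $1/2$. No randomized polynomial-time algorithm recovers $S$ from this graph with probability at least $1/2$ for all large $n$.
\end{assumption}

We can now state the main result. An algorithm receives $k$, $\g y$ and the coefficients of $F$.

\begin{theorem}\label{thm:main}
Fix $d\geq2$ and rational numbers $\rho\in(0,1]$ and $\kappa\geq1$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_d(\rho)$, there are constants $C,\varepsilon_0>0$ and a deterministic algorithm with the following property. For every $(Ck,\kappa)$-conditioned $F$ of degree at most $d$, every $(\g x_0,\g y)$ satisfying~\eqref{eq:model} with $0\leq\varepsilon\leq\varepsilon_0$, and every integer $T\geq0$, it returns a $k$-sparse vector with
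\begin{equation}\label{eq:error}
	\|\hat{\g x}-\g x_0\|\leq e^{-T/(2\kappa^2)}+8\kappa\varepsilon .
\end{equation}
It evaluates $F$ and $\g J$ at no more than $C+T$ points and runs in time polynomial in $T$ and the input size.
\item[(ii)] If $\kappa>\kappa_d(\rho)$ and Assumption~\ref{ass:pc} holds, then, for all constants $C\geq1$ and $\mu\in(0,1)$, no randomized polynomial-time algorithm achieves
\begin{equation}\label{eq:weak}
	\|\hat{\g x}-\g x_0\|\leq(1-\mu)\|\g x_0\|
\end{equation}
with probability at least $2/3$ on all instances of~\eqref{eq:model} in which $n$ is large, $F$ is $(Ck,\kappa)$-conditioned of degree at most $d$, $\|\g x_0\|=\rho$ and $\varepsilon=n^{-1/11}$. This remains true with $N=O(k\log n)$ and $\g x_0\in\{0,\rho/\sqrt{k}\}^n$.
\end{enumerate}
\end{theorem}

Part (ii) covers all polynomial-time methods, including lifting, reweighting and greedy selection. It also shows that, above the threshold, neither a larger order $Ck$ nor nonnegativity constraints restore a guarantee.

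\subsection{Value of the threshold}

\begin{proposition}\label{prop:quadratic}
For all $\rho\in(0,1]$, we have $\kappa_2(\rho)=1+4/\rho$.
\end{proposition}
\begin{proof}
The difference quotients of $\gamma(t)=t\g a+t^2\g b$ are $\g a+(s+t)\g b$. Thus, $\gamma\in\Gamma_2(\kappa)$ if and only if $1\leq\|\g a+\tau\g b\|\leq\kappa$ for all $\tau\in[-2,2]$. The condition $\gamma'(0)^T\gamma(\rho)=0$ means that $\g a$ is orthogonal to $\g a+\rho\g b$. With $X=\|\g a\|^2$ and $Y=\|\g a+\rho\g b\|^2$, it gives
$$
	\|\g a+\tau\g b\|^2=(1-\tau/\rho)^2X+(\tau/\rho)^2Y .
$$
On $[-2,2]$, the minimum of this expression is $(1/X+1/Y)^{-1}$. Its maximum is attained at $\tau=-2$ and equals $(1+p)^2X+p^2Y$, with $p=2/\rho$. By the Cauchy--Schwarz inequality,
$$
	\kappa^2\geq\left((1+p)^2X+p^2Y\right)\left(\frac1X+\frac1Y\right)\geq(1+2p)^2 .
$$
For $X=(1+2p)/(1+p)$ and $Y=(1+2p)/p$, the minimum is $1$ and the maximum is $(1+2p)^2$, so the bound is attained.
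\end{proof}

Hence, for quadratic systems with condition number $\kappa>5$, the boundary between easy and hard sparse solutions lies at the norm $4/(\kappa-1)$. Since $\kappa_d(\rho)$ is nonincreasing in $d$, the threshold is finite for all $d\geq2$, and the infimum is attained by compactness. Its decay is given by the next result, proved in Appendix~\ref{app:large}.

\begin{proposition}\label{prop:large}
Let $\omega=1.1996\ldots$ be the positive solution of $\omega\tanh\omega=1$. For every fixed $\rho\in(0,1]$,
$$
	\lim_{d\to\infty}\ \left(\kappa_d(\rho)-1\right)\log^2 d=\frac{\pi^2\omega^2}{8}.
$$
\end{proposition}

\paragraph{Remark:} {\em Spurious local minima appear before the threshold. The map $F(t)=(t,at^2)$ has condition number $\kappa=\sqrt{1+4a^2}$ on $[-1,1]$, and the derivative of $\|F(t)-F(1)\|^2$ is $2(t-1)(1+2a^2t(t+1))$. This cost has a strict local minimum in $(-1,-1/2)$ as soon as $a^2>2$, i.e., $\kappa>3$.}

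\section{Greedy approach below the threshold}
\label{sec:greedy}

This section proves Theorem~\ref{thm:main}(i). We first locate a region where the gradient of the least-squares cost is informative, and then give an algorithm that stays in this region.

\subsection{Alignment of the gradient}

\begin{definition}\label{def:aligned}
For $c\in(0,1]$, the map $F$ is {\em $(m,\rho,c)$-aligned} if
\begin{equation}\label{eq:aligned}
	\left(\g J(\g x)\g v\right)^T\left(F(\g x+\g v)-F(\g x)\right)\geq c\|\g v\|^2
\end{equation}
whenever $|\supp(\g x)\cup\supp(\g v)|\leq m$, $\|\g x+\g v\|\leq\rho$ and $\g x^T\g v\geq0$.
\end{definition}
Inequality~\eqref{eq:aligned} is a one-sided relative of the tangential cone condition \cite{Hanke95}. For $\g v=\g x_0-\g x$, the restriction $\g x^T\g v\geq0$ says that $\g x$ lies in the ball with diameter $[\g 0,\g x_0]$. With this restriction, alignment follows from conditioning.

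\begin{lemma}\label{lem:aligned}
If $1\leq\kappa<\kappa_d(\rho)$, there is $c=c(d,\rho,\kappa)\in(0,1]$ such that every $(m,\kappa)$-conditioned map of degree at most $d$ is $(m,\rho,c)$-aligned.
\end{lemma}
\begin{proof}
By the observation after Definition~\ref{def:threshold}, $\gamma'(0)^T\gamma(\rho)/\rho$ is positive on the compact set $\Gamma_d(\kappa)$. Let $c\in(0,1]$ be a rational lower bound. Take $\g x$ and $\g v\neq\g 0$ as in Definition~\ref{def:aligned}. Since $\g x^T\g v\geq0$ and $\rho\leq1$, we have, for $|t|\leq1$,
$$
	\left\|\g x+\frac{t}{\rho}\g v\right\|^2\leq\|\g x\|^2+\frac{2\g x^T\g v}{\rho}+\frac{\|\g v\|^2}{\rho^2}\leq\frac{\|\g x+\g v\|^2}{\rho^2}\leq1 .
$$
Therefore, the curve
$$
	\gamma(t)=\frac{\rho}{\|\g v\|}\left(F(\g x+t\g v/\rho)-F(\g x)\right)
$$
belongs to $\Gamma_d(\kappa)$. For this curve, the inequality $\gamma'(0)^T\gamma(\rho)/\rho\geq c$ is~\eqref{eq:aligned}.
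\end{proof}

\subsection{Algorithm}

Given $d$, $\kappa$ and $c$, set
$$
	\theta=\frac{1}{4\kappa^2d^2},\qquad
	\ell=\left\lceil\frac{64\kappa^4}{c^2}\right\rceil k,\qquad
	T_0=\left\lceil\left(\frac{8\kappa^3}{c\theta}\right)^2\right\rceil,\qquad
	\varepsilon_0=\frac{c\theta}{8\kappa^2}.
$$
At the current point $\g x$, let $\g r=\g y-F(\g x)$ and $\g g=\g J(\g x)^T\g r$. The algorithm is as follows.
\begin{enumerate}
	\item Initialize $\g x=\g 0$.
	\item While $\|\g r\|>\theta$:
	\begin{enumerate}
		\item Let $I$ be the union of $\supp(\g x)$ and of the indexes of $\ell$ largest entries of $\g g$ in magnitude.
		\item Replace $\g x$ by
		\begin{equation}\label{eq:step}
			\g x^+=\arg\min_{\g z\in\R^n}\ \|\g z\|\quad\mbox{s.t.}\quad \g x^T(\g z-\g x)\geq0,\quad \g g_I^T(\g z-\g x)\geq\frac{c\|\g r\|^2}{8\kappa^2}.
		\end{equation}
	\end{enumerate}
	\item Repeat $T$ times: replace $\g x$ by the projection of $H_\ell(\g x+\kappa^{-2}\g g)$ onto $B$.
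	\item Return $\hat{\g x}=H_k(\g x)$.
\end{enumerate}
Each pass through Step 2 adds at most $\ell$ variables. Problem~\eqref{eq:step} is a projection onto the intersection of two half-spaces. Its solution lies in the span of $\g x$ and $\g g_I$ and is found by solving linear systems of size at most two. Step 3 is IHT with a relaxed sparsity level, as in \cite{Jain14}.

\subsection{Analysis}

\begin{theorem}\label{thm:algo}
Let $m\geq(T_0+1)\ell+k$. Assume that $F$ has degree at most $d$, is $(m,\kappa)$-conditioned and is $(m,\rho,c)$-aligned. If~\eqref{eq:model} holds with $\varepsilon\leq\varepsilon_0$, then Step 2 ends after at most $T_0$ iterations and $\hat{\g x}$ satisfies~\eqref{eq:error}.
\end{theorem}
\begin{proof}
Throughout, $\g v=\g x_0-\g x$. We show by induction that, after $i$ iterations of Step 2,
\begin{equation}\label{eq:invariant}
	\|\g x\|_0\leq i\ell,\qquad \g x^T\g v\geq0,\qquad \|\g x\|^2\geq i/T_0 .
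\end{equation}
This is clear for $i=0$. The second property gives $\|\g x\|\leq\|\g x_0\|\leq1$, so that~\eqref{eq:invariant} forces $i\leq T_0$.

Assume that~\eqref{eq:invariant} holds and that $\|\g r\|>\theta$. Then $|I\cup\supp(\g x_0)|\leq m$, and conditioning gives $\|\g g_I\|\leq\kappa\|\g r\|$ and $\|\g r\|\leq\kappa\|\g v\|+\varepsilon$. Since $\varepsilon\leq\theta/2$, we obtain
$$
	\|\g r\|\leq2\kappa\|\g v\|,\qquad \kappa\varepsilon\leq\frac{c\|\g r\|}{8\kappa}\leq\frac c4\|\g v\| .
$$
By alignment,
$$
	\g g^T\g v=(\g J(\g x)\g v)^T\left(F(\g x_0)-F(\g x)+\g e\right)\geq c\|\g v\|^2-\kappa\varepsilon\|\g v\|\geq\frac{3c}{4}\|\g v\|^2 .
$$
Outside $I$, the entries of $\g g$ are bounded by $\|\g g_I\|/\sqrt\ell$ and $\g v$ has at most $k$ nonzero entries. Hence
$$
	|(\g g-\g g_I)^T\g v|\leq\sqrt{k/\ell}\ \kappa\|\g r\|\,\|\g v\|\leq\frac c4\|\g v\|^2 ,
$$
and $\g g_I^T\g v\geq c\|\g v\|^2/2\geq c\|\g r\|^2/(8\kappa^2)$. Thus, $\g x_0$ is feasible for~\eqref{eq:step}. Since $\g x^+$ is the projection of $\g 0$ onto the feasible set, it follows that $(\g x^+)^T(\g x_0-\g x^+)\geq0$. Moreover, $\g x^+$ is supported in $I$, and the two constraints of~\eqref{eq:step} yield
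$$
	\|\g x^+\|^2-\|\g x\|^2\geq\|\g x^+-\g x\|^2\geq\left(\frac{c\|\g r\|}{8\kappa^3}\right)^2\geq\frac1{T_0}.
$$
This completes the induction. Step 2 therefore ends after at most $T_0$ iterations, and then $\|\g v\|\leq\|\g r\|+\varepsilon\leq2\theta$.

Consider now an iteration of Step 3 from a point $\g x\in B$ with $\|\g x\|_0\leq T_0\ell$ and $\|\g v\|\leq2\theta$. Let $\g z=\g x+\kappa^{-2}\g g$, let $K$ be the index set kept by $H_\ell(\g z)$, and let $U=K\cup\supp(\g x)\cup\supp(\g x_0)$, so that $|U|\leq m$. We apply~\eqref{eq:kellogg} to $\g J(\cdot)\g v$, whose norm is at most $\kappa\|\g v\|$ on $B_U$, and integrate along $[\g x,\g x_0]$ to get
$$
	\|\g r-\g J(\g x)\g v\|\leq\frac{\kappa d^2}{2}\|\g v\|^2+\varepsilon\leq\frac{\|\g v\|}{4\kappa}+\varepsilon .
$$
The columns of $\g J(\g x)$ in $U$ have singular values in $[1,\kappa]$, and so
\begin{equation}\label{eq:contract}
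	\|\g z_U-\g x_0\|\leq(1-\kappa^{-2})\|\g v\|+\kappa^{-1}\|\g r-\g J(\g x)\g v\|\leq\left(1-\frac{3}{4\kappa^2}\right)\|\g v\|+\frac{\varepsilon}{\kappa}.
\end{equation}
Let $D=\supp(\g x_0)\setminus K$. If $D$ is nonempty, then $K$ contains at least $\ell-k$ indexes outside $\supp(\g x_0)$. At each of them, the entry of $\g z$ is at least as large in magnitude as every entry of $\g z_D$. Hence $\|\g z_D\|\leq\sqrt{k/(\ell-k)}\,\|\g z_U-\g x_0\|$. Since $H_\ell(\g z)-\g x_0=(\g z-\g x_0)_{K\cup D}-\g z_D$ and $\sqrt{k/(\ell-k)}\leq1/(4\kappa^2)$, inequality~\eqref{eq:contract} gives
$$
	\|H_\ell(\g z)-\g x_0\|\leq\left(1+\frac1{4\kappa^2}\right)\|\g z_U-\g x_0\|\leq\left(1-\frac1{2\kappa^2}\right)\|\g v\|+\frac{2\varepsilon}{\kappa}.
$$
The projection onto $B$ increases neither the support nor the distance to $\g x_0$. As $4\kappa\varepsilon\leq2\theta$, the bound $\|\g v\|\leq2\theta$ is preserved. After $T$ iterations, we have $\|\g v\|\leq2\theta e^{-T/(2\kappa^2)}+4\kappa\varepsilon$. Finally, $H_k(\g x)$ is at least as close to $\g x$ as $\g x_0$ is, so Step 4 at most doubles the error. Since $4\theta\leq1$, this proves~\eqref{eq:error}.
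\end{proof}

Theorem~\ref{thm:main}(i) follows from Lemma~\ref{lem:aligned} and Theorem~\ref{thm:algo}, with $C=(T_0+1)\ell/k+1$. The running time is also polynomial in the bit model. Step 2 has a bounded number of iterations, which use rational operations only. Step 3 contracts the error, with slack in the constants above, so its iterates can be rounded towards zero to $O(T+\log n)$ bits.

\section{Random polynomial equations}
\label{sec:random}

We now show that conditioning and alignment survive when the equations are replaced by a few random combinations. This is a polynomial version of the random embeddings of \cite{Baraniuk09}. It provides examples for Theorem~\ref{thm:algo}, and it will reduce the number of equations in Sect.~\ref{sec:hard}.

\begin{lemma}\label{lem:random}
Given $d$, $L\geq1$ and $\nu\in(0,1)$, there is a constant $C_1$ with the following property. Let $m\leq n$, and let $G:\R^n\to\R^p$ have degree at most $d$ and be $L$-Lipschitz on every $B_U$ with $|U|=m$. Let $\g\Phi\in\R^{N\times p}$ have independent entries that are all $\mathcal N(0,1/N)$ or all uniform on $\{\pm1/\sqrt N\}$, with $N\geq C_1m\log(en/m)$. Then, with probability at least $1-e^{-N/C_1}$,
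$$
	\left|(\g\Phi\g a)^T(\g\Phi\g b)-\g a^T\g b\right|\leq\nu\|\g z-\g x\|^2
$$
for all such $U$, all $\g x,\g z\in B_U$ and all $\g a,\g b\in\{\g J_G(\g x)(\g z-\g x),\ G(\g z)-G(\g x)\}$, where $\g J_G$ is the Jacobian of $G$.
\end{lemma}
\begin{proof}
For $(\g x,\g z,\g h)\in B_U^3$, let $\Delta=\int_0^1\g J_G(\g x+t(\g z-\g x))\g h\,dt$. This is a polynomial map of degree at most $d$ with $\|\Delta\|\leq L$. After division by $\|\g z-\g x\|$, the vectors $\g a$ and $\g b$ are among its values. It thus suffices to bound by $\nu$ the absolute value of the polynomial
$$
	P=(\g\Phi\Delta)^T(\g\Phi\Delta')-\Delta^T\Delta'
$$
on $B_U^6$, where $\Delta'$ is $\Delta$ evaluated at a second triple. Take a $1/(12d^2)$-net of $B_U$ with at most $(25d^2)^m$ points. By~\eqref{eq:kellogg} in each of the six arguments, $\max|P|$ is at most twice its maximum over the product of six such nets. At a fixed point, polarization and Bernstein's inequality for sub-exponential variables \cite{Vershynin18} give
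$$
	\Pr(|P|>\nu/2)\leq4\exp(-c_0N\nu^2/L^4)
$$
for an absolute constant $c_0>0$. A union bound over at most $(en/m)^m(25d^2)^{6m}$ points completes the proof.
\end{proof}

\begin{corollary}\label{cor:gaussian}
Fix $d$ and $R>0$. Let $F_i(\g x)=\sum_{q=1}^d\langle\g A_{iq},\g x^{\otimes q}\rangle$, $i=1,\dots,N$, where the tensors $\g A_{iq}$ have independent standard Gaussian entries. There is $C_2=C_2(d,R)$ such that, if $N\geq C_2k\log(en/k)$, then with probability at least $1-e^{-N/C_2}$ the following holds. For every $k$-sparse $\g x_0$ with $\|\g x_0\|\leq R$, the algorithm of Sect.~\ref{sec:greedy}, applied to a rescaling of the system $F(\g x)=F(\g x_0)$, converges linearly to $\g x_0$.
\end{corollary}
\begin{proof}
We have $F(R\g x)/(R\sqrt N)=\g\Phi G(\g x)$, where $G(\g x)=(R^{q-1}\g x^{\otimes q})_{q=1}^d$ and $\g\Phi$ is Gaussian. The map $G$ is $(n,L)$-conditioned with $L=\sum_q qR^{q-1}$. For $\g z=\g x+\g v$, the left-hand side of~\eqref{eq:aligned} for $G$ equals
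$$
	\sum_{q=1}^d qR^{2q-2}\left((\g x^T\g z)^{q-1}\g v^T\g z-(\g x^T\g x)^{q-1}\g v^T\g x\right).
$$
If $\g x^T\g v\geq0$, then $\g x^T\g z\geq\g x^T\g x$ and $\g v^T\g z\geq\g v^T\g x\geq0$. All the terms are then nonnegative and the first one is $\|\g v\|^2$, so $G$ is $(n,1,1)$-aligned. By Lemma~\ref{lem:random} with $\nu=1/2$, the map $\sqrt2\,\g\Phi G$ is $(m,\sqrt{2L^2+1})$-conditioned and $(m,1,1)$-aligned, where $m=O(k)$ is the order required by Theorem~\ref{thm:algo}. If this order exceeds $n$, the lemma is applied at order $n$, which is equivalent.
\end{proof}

In comparison, a unique solution of the $\ell_1$-minimization over the monomials in \cite{LauerOhlsson} has at most $N$ nonzero entries. That method thus needs $N\geq\binom{k+d}{d}-1$ equations to recover the monomials of a vector with $k$ nonzero entries.

\section{Hardness of polynomial denoising above the threshold}
\label{sec:hard}

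This section proves Theorem~\ref{thm:main}(ii). Let the graph, $S$ and $k$ be as in Assumption~\ref{ass:pc}, and let $m=Ck$ for a fixed integer $C$. The constants in $O(\cdot)$ may depend on all parameters except $n$.

\subsection{Polynomials built from the graph}

Let $\g W$ be the symmetric matrix with entries $+1$ on the diagonal and on the edges, and $-1$ elsewhere. Let $\g 1_S$ be the indicator vector of $S$ and $\g u=\g 1_S/\sqrt k$. With powers of vectors taken entrywise, define
$$
	P_j(\g x)=\frac1{\sqrt k}\left(\frac{\g W\g x}{\sqrt k}\right)^{j}\in\R^n\quad(j\geq1),\qquad Q_j(\g x)=\g x^TP_{j-1}(\g x)\in\R\quad(j\geq2).
$$
These polynomials have degree $j$ and are computed from the graph alone. From degree two onwards, they reproduce the powers of the unknown linear form $\g u^T\g x$ on all sparse vectors.

\begin{lemma}\label{lem:powers}
Let $\zeta=n^{-1/10}\log n$. With probability $1-o(1)$, for all $m$-sparse $\g x\in B$ and all $j\in\{2,\dots,d\}$,
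$$
	\|P_j(\g x)-(\g u^T\g x)^j\g u\|=O(\zeta),\qquad |Q_j(\g x)-(\g u^T\g x)^j|=O(\zeta).
$$
\end{lemma}
\begin{proof}
Condition on $S$ and write $\g W=\g 1_S\g 1_S^T+\g Z$. The matrix $\g Z$ vanishes on $S\times S$, its diagonal entries are $0$ or $1$, and its other entries above the diagonal are independent random signs. For fixed unit vectors $\g a$ and $\g x$, Hoeffding's inequality gives $\Pr(|\g a^T\g Z\g x|>1+t)\leq2e^{-t^2/4}$. Take a $1/4$-net of the unit sphere on each support of size $m$. A union bound over at most $(9n)^{2m}$ pairs of net points shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:sparsenorm}
	|\g a^T\g Z\g x|=O(\sqrt{k\log n})\quad\mbox{for all $m$-sparse }\g a,\g x\in B .
\end{equation}

Assume~\eqref{eq:sparsenorm} and fix an $m$-sparse $\g x\in B$. With $s=\g u^T\g x$ and $\g w=\g Z\g x/\sqrt k$, we have $\g W\g x/\sqrt k=s\g 1_S+\g w$ and
$$
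	\|\g w\|_\infty\leq\|\g x\|_1/\sqrt k\leq\sqrt C,\qquad \|\g w_U\|^2=O(\log n)\quad\mbox{if }|U|\leq m .
$$
Apart from the $m$ largest ones, the entries of $\g w$ therefore satisfy $w_i^2=O(\log n/k)$. Hence
$$
	\|\g w\|_4^4=O\left(\log^2n+\frac{n\log^2n}{k^2}\right)=O(n^{1/5}\log^2n).
$$
Since $|s|\leq1$ and $\|\g w\|_\infty=O(1)$, we obtain, for $j\geq2$,
$$
	k\,\|P_j(\g x)-s^j\g u\|^2=\sum_{i\in S}\left((s+w_i)^j-s^j\right)^2+\sum_{i\notin S}w_i^{2j}=O\left(\|\g w_S\|^2+\|\g w\|_4^4\right).
$$
Dividing by $k\geq n^{2/5}$ gives the first bound. Taking the inner product with $\g x$ gives the second one for $j\geq3$. For $j=2$, we have $Q_2(\g x)-s^2=\g x^T\g Z\g x/k$, which is $O(\zeta)$ by~\eqref{eq:sparsenorm}.
\end{proof}

\subsection{Reduction}

We now give the proof of Theorem~\ref{thm:main}(ii).
\begin{proof}
Conditioning at a larger order implies conditioning at a smaller one, so we may take $C$ to be an integer with $C\geq16/\mu^2$. Choose $\kappa'$ with $\kappa_d(\rho)<\kappa'<\kappa$. Take a curve that attains $\kappa_d(\rho)$, and rotate it so that $\gamma'(0)$ points along the first axis. Then $\gamma=(\alpha,\beta)$, with
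\begin{equation}\label{eq:curve}
	\alpha(s)=\lambda s+\sum_{j=2}^d\alpha_js^j\in\R,\qquad \beta(s)=\sum_{j=2}^d\g\beta_js^j\in\R^{d-1},\qquad\alpha(\rho)=0 .
\end{equation}
Multiply $\gamma$ by a factor slightly above one, and perturb its coefficients within the rational hyperplane $\alpha(\rho)=0$. This gives a curve of the form~\eqref{eq:curve} in $\Gamma_d(\kappa')$ with rational coefficients, which do not depend on $n$. In particular, $\lambda=\|\gamma'(0)\|\in[1,\kappa']$.

\paragraph{The system.} Define two maps from $\R^n$ to $\R^n\times\R^{d-1}$ by
\begin{align*}
	G(\g x)&=\Big(\lambda\g x+\sum_{j=2}^d\alpha_jP_j(\g x),\ \ \sum_{j=2}^d\g\beta_jQ_j(\g x)\Big),\\
	G_*(\g x)&=\Big(\lambda(\g x-s\g u)+\alpha(s)\g u,\ \ \beta(s)\Big),\qquad s=\g u^T\g x .
\end{align*}
The map $G$ is computed from the graph, while $G_*$ is used only in the analysis. With $\g\Pi=\g I-\g u\g u^T$,
$$
	\|G_*(\g x)-G_*(\g z)\|^2=\lambda^2\|\g\Pi(\g x-\g z)\|^2+\|\gamma(\g u^T\g x)-\gamma(\g u^T\g z)\|^2 ,
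$$
so $G_*$ is $(n,\kappa')$-conditioned. On the event of Lemma~\ref{lem:powers}, $\|G-G_*\|=O(\zeta)$ on every $B_U$ with $|U|\leq m$. By~\eqref{eq:kellogg}, $G-G_*$ is also $O(\zeta)$-Lipschitz there. Thus,
$$
	(1-O(\zeta))\|\g x-\g z\|\leq\|G(\g x)-G(\g z)\|\leq(\kappa'+O(\zeta))\|\g x-\g z\|,\qquad \g x,\g z\in B_U .
$$
Let $\g x_0=\rho\g u$. Because $\alpha(\rho)=0$, the vector $\g y_*=G_*(\g x_0)=(\g 0,\beta(\rho))$ does not depend on $S$. This is where the orthogonality in Definition~\ref{def:threshold} is used. Moreover, $\|G(\g x_0)-\g y_*\|=O(\zeta)$.

Choose $\nu\in(0,1/2)$ and a rational $a>0$ with $a^2(1-2\nu)\geq1$ and $a^2(\kappa'^2+2\nu)\leq\kappa^2$. Draw a sign matrix $\g\Phi$ as in Lemma~\ref{lem:random}, with $L=\kappa$ and with $N=O(k\log n)$ a perfect square. Set
$$
	F=a\g\Phi G,\qquad \g y=a\g\Phi\g y_* .
$$
These data are rational, since $k$ and $N$ are squares, and they are computed in polynomial time. By Lemma~\ref{lem:random}, $F$ is $(Ck,\kappa)$-conditioned with probability $1-o(1)$. Given a graph in the event of Lemma~\ref{lem:powers}, we have $\E\|F(\g x_0)-\g y\|^2=O(\zeta^2)$. By Markov's inequality, $\|F(\g x_0)-\g y\|\leq n^{-1/11}$ with probability $1-o(1)$. The instance then has all the properties listed in the theorem.

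\paragraph{Recovering the clique.} Assume that an algorithm returns $\hat{\g x}$ satisfying~\eqref{eq:weak}. Then $\g u^T\hat{\g x}\geq\mu\rho$ and $\|\hat{\g x}\|\leq2\rho$. The entries discarded by $H_m(\hat{\g x})$ are bounded by $2\rho/\sqrt m$, so the $m$-sparse vector $\g z=H_m(\hat{\g x})/(2\rho)\in B$ satisfies
$$
	s=\g u^T\g z\geq\frac\mu2-\sqrt{\frac km}\geq\frac\mu4 .
$$
Let $\hat S$ index $k$ largest entries of $P_2(\g z)$, and match $\hat S\setminus S$ with $S\setminus\hat S$ arbitrarily. In each pair, the entries of $P_2(\g z)-s^2\g u$ differ by at least $s^2/\sqrt k$. Each pair thus contributes at least $s^4/(2k)$ to $\|P_2(\g z)-s^2\g u\|^2=O(\zeta^2)$, and $|\hat S\setminus S|=o(k)$.

We have $(\g W\g 1_S)_i=k$ for $i\in S$. By Hoeffding's inequality, with probability $1-o(1)$, we also have $|(\g W\g 1_S)_i|=O(\sqrt{k\log n})$ for all $i\notin S$. Replacing $S$ by $\hat S$ changes these sums by $o(k)$. Therefore, for large $n$,
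$$
	S=\{i:(\g W\g 1_{\hat S})_i\geq k/2\}.
$$
The clique is recovered in polynomial time with probability at least $2/3-o(1)$, which contradicts Assumption~\ref{ass:pc}.
\end{proof}

\section{Conclusions}

The paper identified the condition numbers for which the RIP alone guarantees efficient and stable recovery of sparse solutions of polynomial systems. One problem on curves governs both sides. If no curve of the given degree and distortion has its central tangent orthogonal to a chord, a greedy first-order method succeeds. If such a curve exists with a smaller distortion, it can be hidden in a system whose sparse solution reveals a planted clique.

Several issues remain open. The lower bound is conditional on Assumption~\ref{ass:pc} and uses a nonzero, polynomially small noise, so it does not settle the complexity of exactly satisfied equations above the threshold. The critical case $\kappa=\kappa_d(\rho)$ is not covered, and closed forms for $\kappa_d$ with $d\geq3$ are not given. Finally, the order $Ck$ required by our analysis is large and grows as $\kappa$ approaches the threshold. The best trade-off between the order and the condition number is unknown.

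\appendix

\section{Value of the threshold for large degrees}
\label{app:large}

The proof of Proposition~\ref{prop:large} builds on an observation of John \cite{John61}: the derivative of a near-isometry has small mean oscillation, but it can rotate slowly across scales. A polynomial of degree $d$ has about $\log d$ scales available at the center of the interval.

For an interval $I$ and a scalar- or vector-valued function $f$, let $\bar f_I$ be the mean of $f$ on $I$ and let $\Var_I(f)$ be the mean of $\|f-\bar f_I\|^2$. We first need the following lemma.

\begin{lemma}\label{lem:log}
For every bounded interval $I$, we have $\Var_I(\log|t|)\leq\omega^2$, with equality for $I=[-e^{-2\omega},1]$.
\end{lemma}
\begin{proof}
If $t$ is uniform on $[0,b]$, then $\log(b/t)$ is a standard exponential variable. For $I=[a,b]$ with $a>0$ and $b/a=e^{2z}$, it is such a variable conditioned to lie in $[0,2z]$, and its variance is $1-z^2/\sinh^2z\leq1$. Negative intervals are symmetric. For $I=[-a,b]$ with $a>0$ and $b/a=e^{2z}$, conditioning on the sign of $t$ gives the variance
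$$
	1+\frac{ab}{(a+b)^2}\log^2(b/a)=1+\frac{z^2}{\cosh^2z}.
$$
This is maximal when $z\tanh z=1$, where it equals $1+\omega^2(1-\omega^{-2})=\omega^2$.
\end{proof}

We now give the proof of Proposition~\ref{prop:large}.
\begin{proof}
Let $\sigma=\sqrt{\kappa_d(\rho)^2-1}$. It suffices to show that $\sigma\log d\to\pi\omega/2$.

\paragraph{Upper bound.} Fix $\Psi\in(\pi/2,\pi)$ and set
$$
	\tau=\frac{\log^2d}{d},\qquad \eta=\frac{\Psi}{\log(1/\tau)},\qquad \psi(t)=\frac\eta2\log\left(1+\frac{t^2}{\tau^2}\right),\qquad f=(\cos\psi,\sin\psi).
$$
For a standard Cauchy variable $X$, Poisson's formula gives $\frac12\log(t^2+\tau^2)=\E\log|t-\tau X|$. By convexity of the variance and Lemma~\ref{lem:log}, $\Var_I(\psi)\leq\omega^2\eta^2$ for every $I$. Since $f$ has unit norm and is a $1$-Lipschitz function of $\psi$,
\begin{equation}\label{eq:chords}
	1\geq\|\bar f_I\|^2=1-\Var_I(f)\geq1-\omega^2\eta^2 .
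\end{equation}

In the strip $|\mathrm{Im}\,t|<\tau$, the real part of $1+t^2/\tau^2$ is positive. Hence $\psi$ is analytic there with $|\mathrm{Im}\,\psi|\leq\pi\eta/4$, and the components of $f$ are bounded by $2$ for large $d$. The strip contains the ellipse with foci $\pm1$ whose semi-axes sum to $1+\tau$. A function that is analytic and bounded by $2$ in this ellipse is approximated on $[-1,1]$ within $4\tau^{-1}(1+\tau)^{-q}$ by its Chebyshev expansion of degree $q$ \cite[Theorem~8.2]{Trefethen13}. With $q=d-1$, we obtain a polynomial map $\tilde f$ with $\max_{[-1,1]}\|\tilde f-f\|=o(\eta^2)$.

Let $\gamma(t)=\int_0^t\tilde f$. Its difference quotients are the means of $\tilde f$. By~\eqref{eq:chords}, a positive multiple of $\gamma$ belongs to $\Gamma_d(\kappa)$ with $\kappa^2-1=(1+o(1))\omega^2\eta^2$. Since $\psi(0)=0$ and $\psi(t)\to\Psi$ for each fixed $t>0$,
$$
	\gamma'(0)^T\gamma(\rho)=\int_0^\rho\cos\psi(t)\,dt+o(1)\longrightarrow\rho\cos\Psi<0 .
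$$
Thus, $\kappa_d(\rho)\leq\kappa$ for large $d$, and $\limsup\sigma\log d\leq\omega\Psi$. Letting $\Psi\to\pi/2$ gives the upper bound. In particular, $\sigma\to0$.

\paragraph{Lower bound.} Let $\gamma$ attain $\kappa=\kappa_d(\rho)$, and now let $f=\gamma'$. On every interval $I\subseteq[-1,1]$, we have $\|f\|\leq\kappa$ and $\|\bar f_I\|\geq1$, so that $\Var_I(f)\leq\sigma^2$. We construct an average of $f$ that varies slowly with the scale.

Let $\xi$ be uniform on $[-e^{-2\omega},1]$ and $\Lambda=\log|\xi|-\E\log|\xi|$. By Lemma~\ref{lem:log}, $\E\Lambda^2=\omega^2$. For $0<t\leq1$, define
$$
	w(t)=\frac{\E[\Lambda\,1_{\{|\xi|>t\}}]}{\omega^2t}=-\frac{\E[\Lambda\,1_{\{|\xi|\leq t\}}]}{\omega^2t}.
$$
The second expression shows that $w(t)=O(\log(e/t))$, so $w$ is square integrable. It also gives $\int_0^1w=\E[\Lambda\log|\xi|]/\omega^2=1$. The first expression gives, for every continuously differentiable $h$,
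\begin{equation}\label{eq:kernel}
	\int_0^1t\,w(t)h'(t)\,dt=\frac{\E[\Lambda\,h(|\xi|)]}{\omega^2}.
\end{equation}
For $0<r\leq1$, let
$$
	M(r)=\frac12\int_{-1}^1w(|t|)f(rt)\,dt .
$$
Applying~\eqref{eq:kernel} to the even function $h(t)=(f(rt)+f(-rt))/2$, and then the Cauchy--Schwarz inequality with $\E\Lambda=0$, we get
\begin{equation}\label{eq:slow}
	r\|M'(r)\|=\frac{\left\|\E[\Lambda f(r\xi)]+\E[\Lambda f(-r\xi)]\right\|}{2\omega^2}\leq\frac\sigma\omega .
\end{equation}
The Cauchy--Schwarz inequality also gives $\|M(r)-\bar f_{[-r,r]}\|=O(\sigma)$ uniformly in $r$, and $\|\bar f_{[0,\rho]}-\bar f_{[-\rho,\rho]}\|=O(\sigma)$. Hence $\|M(r)\|\geq1-o(1)$ and $\|M(\rho)-\gamma(\rho)/\rho\|=o(1)$.

Bernstein's inequality for polynomials states that $\|f'(t)\|\leq(d-1)\kappa/\sqrt{1-t^2}$ on $(-1,1)$. For $r_0=1/(d\log d)$, it implies $\|M(r_0)-f(0)\|=o(1)$. Consider the path that goes straight from $f(0)=\gamma'(0)$ to $M(r_0)$, follows $M$ on $[r_0,\rho]$, and goes straight to $\gamma(\rho)/\rho$. Its endpoints are orthogonal and all its points have norm at least $1-o(1)$. By radial projection onto the unit sphere, its length is at least $\pi/2-o(1)$. By~\eqref{eq:slow}, its length is at most $(\sigma/\omega)\log(1/r_0)+o(1)$. Since $\log(1/r_0)\sim\log d$, we conclude that $\liminf\sigma\log d\geq\pi\omega/2$.
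\end{proof}

\end{document}
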